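# SHARP BANDWIDTH THRESHOLDS FOR KRONECKER PRECISION MATRIX ESTIMATION FROM A FEW LONG GAUSSIAN SERIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how wide a band can be fitted to the temporal Cholesky factor of a Kronecker precision matrix before the variable factor is lost. We consider $n$ normal subjects, $K\ge2$ variables and $J$ weakly dependent time points, with $n,K$ fixed and $J\to\infty$. Each time point has its own coefficients, within a prescribed bandwidth smaller than $nK$. For a common bandwidth $d$, likelihood estimation of the variable factor is consistent if and only if $d<n$. For unequal bandwidths, a limiting average below $n(1-1/K)$ suffices, and this constant is the best possible. Both thresholds persist under asymptotically negligible lasso and banding penalties, and when the graph of the variable factor is known. Below either threshold, with $n\ge2$ for the second, the likelihood without penalties or graph constraints has a single stationary point up to scale, with probability tending to one. Its variable factor is root-$J$ consistent, and alternating minimization finds it from every start. The proofs rest on an inequality for Lyapunov exponents of real Gaussian matrices.

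*Key words and phrases:* Banded Cholesky factor; Incidental parameters; Kronecker product; Lyapunov exponent; Profile likelihood.

## 1. Introduction

Multivariate longitudinal studies record $K$ variables at $J$ times on each of $n$ subjects. A separable covariance $\mathbf R\otimes\mathbf W$ divides the dependence into a temporal factor $\mathbf R$ and a variable factor $\mathbf W$. The Banded Kronecker Sparse (BKS) estimator of Liang, Ma and Ma (in press) writes $\mathbf R^{-1}=\mathbf L^{\rm T}\mathbf L$, bands each row of $\mathbf L$ through the penalty of Yu and Bien (2017), and applies the lasso to $\mathbf W^{-1}$. Stationarity is not imposed, so every time point brings new parameters. In practice it is often easier to lengthen a recording than to recruit subjects. With a few long series, how wide a band can be fitted while still recovering $\mathbf W$?

One line of work gives convergence rates when both factors can be learned. For normal data, Liang, Ma and Ma (in press) obtain a consistent local minimizer under conditions that include $\log J=o(n)$; see also Leng and Tang (2012). For unstructured factors, Franks et al. (2026) and He and Cheng (2026) control the global maximum likelihood estimator, and need $nK$ to be at least of order $J$. Zhou (2014) can work with a single matrix, but estimates the two factors separately.

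A second line concerns existence and uniqueness. Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021) treat unstructured factors, and Roś et al. (2016) treat diagonal ones. The model closest to ours is that of Zhan and Katzfuss (2026), in which the inverse Cholesky factors have prescribed sparsity. They give concentration rates and the sufficient existence condition $n>K/J+J/K$, which eventually fails when only $J$ grows.

When $n$ and $K$ are fixed, the rows of $\mathbf L$ are incidental parameters in the sense of Neyman and Scott (1948). Bandwidth zero is understood. It gives the estimator of Tyler (1987) and its version for proportional covariance matrices (Dümbgen, Pauly and Schweizer, 2015), whose criterion is geodesically convex (Wiesel, 2012). For a positive bandwidth, each term of the criterion is a difference of two geodesically convex functions, and that argument no longer applies.

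In this paper, we find the exact thresholds for positive bandwidths. There is a simple obstruction at $d=n$: with $n$ coefficients per time point, one variable can be interpolated in all subjects. We prove that nothing goes wrong before this happens. The main step is to show that the limiting criterion, which is a Lyapunov exponent, has no stationary point other than the truth. To our knowledge, neither this fact nor the resulting thresholds have appeared before.

Section 2 gives the model and the estimators. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. All proofs are in the Supplementary Materials below.

## 2. Model and Estimation

### 2.1 Model setup

Let $\mathbf Y_1,\ldots,\mathbf Y_n$ be independent $K\times J$ matrices with $\mathrm{vec}(\mathbf Y_i)\sim N(\mathbf 0,\mathbf R\otimes\mathbf W)$. We fix $n\ge1$, $K\ge2$ and $\mathbf W$, normalize $|\mathbf W|=1$, and write $N=nK$. The matrix $\mathbf R$ may change with $J$.

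Choose nonrandom bandwidths $0\le d_j\le\min(j-1,N-1)$. Let $\mathcal L$ be the set of lower triangular matrices with positive diagonal and $L_{j,l}=0$ for $l<j-d_j$. We do not require the true Cholesky factor to belong to $\mathcal L$. The bound $d_j<N$ only excludes fitting an entire time point exactly.

### 2.2 Estimation

For positive definite $\boldsymbol\Omega$ and $\mathbf L\in\mathcal L$, the normal loss and the BKS objective are
$$
l(\boldsymbol\Omega,\mathbf L)=-J\log|\boldsymbol\Omega|-2K\log|\mathbf L|+\frac1n\sum_{i=1}^n\mathrm{tr}(\mathbf Y_i^{\rm T}\boldsymbol\Omega\mathbf Y_i\mathbf L^{\rm T}\mathbf L),
$$
$$
Q(\boldsymbol\Omega,\mathbf L)=l(\boldsymbol\Omega,\mathbf L)+\lambda_1J\|\mathrm{vec}(\boldsymbol\Omega)\|_1+\lambda_2K\sum_{j=2}^J\sum_{l=1}^{j-1}\Big(\sum_{k=1}^lL_{j,k}^2\Big)^{1/2}.
$$
The loss is unchanged by $(\boldsymbol\Omega,\mathbf L)\mapsto(c\boldsymbol\Omega,c^{-1/2}\mathbf L)$. We therefore describe $\boldsymbol\Omega$ by its whitened shape
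$$
\boldsymbol\Theta=|\boldsymbol\Omega|^{-1/K}\mathbf W^{1/2}\boldsymbol\Omega\mathbf W^{1/2}\in\mathcal S\equiv\{\boldsymbol\Theta>0:|\boldsymbol\Theta|=1\}.
$$
The truth corresponds to $\boldsymbol\Theta=\mathbf I$.

Collect the $j$th columns of $\mathbf W^{-1/2}\mathbf Y_1,\ldots,\mathbf W^{-1/2}\mathbf Y_n$ in a vector $\mathbf y_j\in\mathcal R^N$, arranged as $K$ blocks of length $n$. Write $\|\mathbf y\|^2_{\boldsymbol\Theta}=\mathbf y^{\rm T}(\boldsymbol\Theta\otimes\mathbf I_n)\mathbf y$, and define
$$
D_j(\boldsymbol\Theta)=\min_{\boldsymbol\beta}\Big\|\mathbf y_j-\sum_{l=1}^{d_j}\beta_l\mathbf y_{j-l}\Big\|^2_{\boldsymbol\Theta}.
$$
The loss is strictly convex in $\mathbf L$. When $|\boldsymbol\Omega|=1$, its minimizer has $L_{j,j}^2=N/D_j(\boldsymbol\Theta)$. Hence
$$
\min_{\mathbf L\in\mathcal L}l(\boldsymbol\Omega,\mathbf L)=KJ\,F_J(\boldsymbol\Theta)+c_J,\qquad F_J(\boldsymbol\Theta)=\frac1J\sum_{j=1}^J\log\frac{D_j(\boldsymbol\Theta)}{D_j(\mathbf I)},\tag{2.1}
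$$
where $c_J$ does not depend on $\boldsymbol\Theta$. Stationary points of $l$, up to scale, correspond to stationary points of $F_J$ on $\mathcal S$.

Let $\mathbf e_j$ be the residual attaining $D_j(\boldsymbol\Theta)$, and let $\mathbf q_j$ be the unit vector along $(\boldsymbol\Theta^{1/2}\otimes\mathbf I_n)\mathbf e_j$. Define the symmetric matrix $\mathbf M_J(\boldsymbol\Theta)$ by
$$
\mathrm{tr}\{\mathbf M_J(\boldsymbol\Theta)\mathbf H\}=\frac1J\sum_{j=1}^J\mathbf q_j^{\rm T}(\mathbf H\otimes\mathbf I_n)\mathbf q_j\tag{2.2}
$$
for all symmetric $\mathbf H$. This is the derivative of $F_J(\boldsymbol\Theta^{1/2}e^{t\mathbf H}\boldsymbol\Theta^{1/2})$ at $t=0$. Thus $\boldsymbol\Theta$ is stationary exactly when $\mathbf M_J(\boldsymbol\Theta)=\mathbf I/K$.

Alternate convex search (ACS) minimizes $l$ over $\mathbf L$ and $\boldsymbol\Omega$ in turn. One cycle gives
$$
\boldsymbol\Theta^+\propto\boldsymbol\Theta^{1/2}\mathbf M_J(\boldsymbol\Theta)^{-1}\boldsymbol\Theta^{1/2},\qquad|\boldsymbol\Theta^+|=1.\tag{2.3}
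$$
This is well defined almost surely once $nJ\ge K$.

## 3. Statistical Properties

We use two standing assumptions.

(C1) For a constant $\tau$, $\lambda_{\min}(\mathbf R)\ge1/\tau$ and $\max_j\sum_l|R_{j,l}|\le\tau$.

(C2) For each $d$, the proportion of rows with $d_j=d$ converges to a limit $\pi_d$.

Condition (C1) holds if the true Cholesky factor has bounded bandwidth and singular values bounded away from zero and infinity, because the entries of $\mathbf R$ then decay geometrically (Demko, Moss and Smith, 1984). Put
$$
\bar d=\sum_dd\,\pi_d,\qquad g_r=\sum_{d<nr}\pi_d-\frac rK\quad(r=1,\ldots,K-1),\qquad\chi=\frac{n(N-2\bar d-1)}{(N-1)(N+2)}.
$$
Our positive results require one of the following bandwidth conditions.

(B1) $\pi_d=0$ for all $d\ge n$.

(B2) $n\ge2$ and $\bar d<n(1-1/K)$.

(B3) $n=1$ and $g_r>0$ for all $r$.

For any $n$, the inequality $\bar d<n(1-1/K)$ gives $\sum_{d\ge nr}\pi_d<(K-1)/(Kr)\le1-r/K$. It therefore implies (B2) or (B3), and each of (B1)–(B3) makes every $g_r$ positive. Both (B1) and (B2) also give $\chi>0$.

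### 3.1 Uniqueness of the population minimizer

Let $\mu_d(\boldsymbol\Theta)$ be the expectation of $\log\{D_j(\boldsymbol\Theta)/D_j(\mathbf I)\}$ when $d_j=d$ and $\mathbf y_{j-d},\ldots,\mathbf y_j$ are independent standard normal vectors. Lemma S1 shows that $F_J$ converges to
$$
F=\sum_d\pi_d\mu_d,
$$
whatever the value of $\mathbf R$ under (C1). We first describe $F$ near the truth and near the boundary.

**Lemma 1.** *(a) For symmetric $\mathbf H$ with trace zero, $F(e^{\mathbf H})=\chi\|\mathbf H\|_F^2/2+O(\|\mathbf H\|_F^3)$ as $\mathbf H\to\mathbf 0$.*

*(b) If $\boldsymbol\Theta\in\mathcal S$ has eigenvalues $\theta_1\ge\cdots\ge\theta_K$, then*
$$
\Big|F(\boldsymbol\Theta)-\sum_{r=1}^{K-1}g_r\log(\theta_r/\theta_{r+1})\Big|\le C,
$$
*where $C$ depends only on $n$ and $K$.*

The next theorem covers the region between these two extremes.

**Theorem 1.** *Under (B1) or (B2), $\mathbf I$ is the only stationary point of $F$ on $\mathcal S$. Under any of (B1)–(B3), $F(\boldsymbol\Theta)>0=F(\mathbf I)$ for every other $\boldsymbol\Theta\in\mathcal S$.*

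**Remark 1.** Let $\mathbf G$ be an $N\times N$ matrix of independent standard normal entries. By Newman (1986), $\mu_d(\boldsymbol\Theta)/2$ is the change in the $(d+1)$th Lyapunov exponent when independent factors $\mathbf G$ are replaced by $(\boldsymbol\Theta\otimes\mathbf I_n)^{1/2}\mathbf G$. Theorem 1 and Lemma 1(b) show that this change is positive for every nonidentity $\boldsymbol\Theta\in\mathcal S$ precisely for the top $n$ exponents. Forrester (2013) gives formulas for these exponents in the complex case, and Kargin (2014) gives one for the largest real exponent. Our proof uses no explicit formula.

### 3.2 Consistency of the estimators

**Theorem 2.** *Assume (C1), (C2), and either (B1) or (B2). With probability tending to one:*

*(a) $l$ has exactly one stationary point $(\widehat{\boldsymbol\Omega},\widehat{\mathbf L})$ with $|\widehat{\boldsymbol\Omega}|=1$, and it is a global minimizer;*

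*(b) the normalized ACS iterates converge to this point from every starting value.*

*Moreover, $\|\widehat{\boldsymbol\Omega}-\mathbf W^{-1}\|_F=O_p(J^{-1/2})$.*

This is the rate available when $\mathbf R$ is known, although each row of $\mathbf L$ is fitted by a regression with only $N$ observations.

We next allow penalties and a known graph. Let $\mathcal G$ be the set of positive definite matrices with a prescribed, possibly empty, set of off-diagonal zeros, and suppose that $\mathbf W^{-1}\in\mathcal G$. Since $Q$ need not attain its infimum, we call $(\widehat{\boldsymbol\Omega},\widehat{\mathbf L})\in\mathcal G\times\mathcal L$ a *near-minimizer* if
$$
Q(\widehat{\boldsymbol\Omega},\widehat{\mathbf L})\le\inf_{c>0,\ \mathbf L\in\mathcal L}Q(c\boldsymbol\Omega_*,\mathbf L)+o_p(J)\quad\text{for each fixed }\boldsymbol\Omega_*\in\mathcal G.
$$
Exact minimizers qualify whenever they exist. So does any pair within $1$ of the infimum over matrices in $\mathcal G$ with condition number at most $J$. We call the estimator consistent if $\widehat{\boldsymbol\Omega}/|\widehat{\boldsymbol\Omega}|^{1/K}\to\mathbf W^{-1}$ in probability.

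**Theorem 3.** *Assume (C1), (C2), $\lambda_1,\lambda_2\ge0$ and $\lambda_1\lambda_2^2\to0$. Every near-minimizer has the following properties.*

*(a) Under any of (B1)–(B3), it is consistent.*

*(b) If $g_r<0$ for some $r$, the condition number of $\widehat{\boldsymbol\Omega}$ tends to infinity in probability.*

*(c) If $\bar d>(N-1)/2$ and no zeros are prescribed, its shape lies outside a fixed neighborhood of the truth with probability tending to one.*

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold.*

*(i) If $d_j=\min(d,j-1)$ with $d<nK$, near-minimizers are consistent if and only if $d<n$.*

*(ii) They are consistent whenever $\bar d<n(1-1/K)$. For every value of $\bar d$ in $(n(1-1/K),n]$, there are bandwidths with that limiting average for which they are inconsistent.*

For a single subject, Theorem 3 settles every bandwidth distribution except those with $\min_rg_r=0$.

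**Remark 2.** Rescaling moves weight between the two penalties, which is why only $\lambda_1\lambda_2^2$ enters. The condition allows $\lambda_1=\lambda_2=0$. It also holds for $\lambda_1\asymp\{\log K/(nJ)\}^{1/2}$ and $\lambda_2\asymp\{\log J/(nK)\}^{1/2}$, the orders that Liang, Ma and Ma (in press) use for normal data. Their theorem concerns a local minimizer with growing $n$, so it does not conflict with part (b).

### 3.3 Behavior near the truth

A consistent local solution can survive well beyond the global threshold.

**Theorem 4.** *Assume (C1), (C2) and $\bar d\ne(N-1)/2$. There is a fixed neighborhood of $\mathbf I$ in which, with probability tending to one, $F_J$ has exactly one stationary point $\widetilde{\boldsymbol\Theta}$, and $\|\widetilde{\boldsymbol\Theta}-\mathbf I\|_F=O_p(J^{-1/2})$. With probability tending to one, it is a strict local minimum if $\bar d<(N-1)/2$ and a strict local maximum if $\bar d>(N-1)/2$. In the coordinates $\log\boldsymbol\Theta$, the Jacobian of (2.3) at this point converges in probability to $\varrho$ times the identity, where*
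$$
\varrho=1-K\chi=\frac{2\{N(\bar d+1)-1\}}{(N-1)(N+2)}.
$$

Thus the solution near the truth attracts ACS in the first case and repels it in the second.

## 4. Examples

Both examples are exact consequences of Section 3, for the unpenalized loss with no prescribed zeros.

**Example 1.** Take $n=2$, $K=3$ and a common bandwidth $d$. Table 1 shows three regimes. The regimes are the same whether the fitted band is correct or not.

Table 1: Limiting behavior for two subjects and three variables.

| $d$ | Near-minimizers | Stationary point near the truth | $\varrho$ |
|---|---|---|---|
| 0 | consistent | unique global minimum | 0.25 |
| 1 | consistent | unique global minimum | 0.55 |
| 2 | degenerate | local minimum only | 0.85 |
| 3 | degenerate | local maximum | 1.15 |

**Example 2.** Existence of the estimator does not imply consistency. Take $n=K=2$, and let the bandwidths eventually repeat the pattern $1,1,3$. Since $g_1=1/6$, Lemma S3 shows that the maximum likelihood estimator exists and has a bounded condition number with probability tending to one. However, $\bar d=5/3>(N-1)/2$, so it is inconsistent by Theorem 3(c).

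## 5. Conclusions

For a few long normal series, the number of subjects limits the bandwidth that the joint likelihood can support. Keeping every bandwidth below $n$, or their limiting average below $n(1-1/K)$, protects the variable factor even if the true band is wider. The failure at larger bandwidths belongs to the likelihood, since Lemma S1 shows that $\sum_i\mathbf Y_i\mathbf Y_i^{\rm T}/(n\,\mathrm{tr}\,\mathbf R)\to\mathbf W$ in probability for every $n$.

Our results require normality, fixed $K$ and prescribed upper bounds on the bandwidths. They do not cover BKS without such bounds or with nonnegligible penalties. For $n\ge2$, they also leave undecided some bandwidth distributions that lie between the conditions of Theorem 3(a) and those of Theorem 3(b) and (c).

## Supplementary Materials

### S1. Preliminaries and proof of Lemma 1

We use coordinates $\boldsymbol\Theta=e^{\mathbf H}$ on $\mathcal S$, with $\mathbf H$ symmetric and of trace zero. Call $(\mathbf y_{j-d_j},\ldots,\mathbf y_j)$ the $j$th window. Let $\mathbf U_j$ and $\mathbf U_j'$ be orthonormal bases of its column span, with and without the last column. A squared distance is a ratio of Gram determinants, so
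$$
\log\frac{D_j(\boldsymbol\Theta)}{D_j(\mathbf I)}=\log|\mathbf U_j^{\rm T}(\boldsymbol\Theta\otimes\mathbf I_n)\mathbf U_j|-\log|\mathbf U_j'^{\rm T}(\boldsymbol\Theta\otimes\mathbf I_n)\mathbf U_j'|.\tag{S.1}
$$
On compact subsets of $\mathcal S$, this function and its derivatives of each order have deterministic bounds. We may therefore differentiate under expectations. For any $\mathbf U$ with orthonormal columns, $\mathbf P=\mathbf U\mathbf U^{\rm T}$ and symmetric $\mathbf B$,
$$
\log|\mathbf U^{\rm T}e^{t\mathbf B}\mathbf U|=t\,\mathrm{tr}(\mathbf{PB})+\frac{t^2}2\{\mathrm{tr}(\mathbf P\mathbf B^2)-\mathrm{tr}(\mathbf{PBPB})\}+O(t^3).\tag{S.2}
$$

**Lemma S1.** *Assume (C1) and (C2). The expectation of (S.1) is $\mu_{d_j}(\boldsymbol\Theta)$. If $f_j$ is a function of the $j$th window and the variances of the $f_j$ are uniformly bounded, then $\mathrm{var}(J^{-1}\sum_jf_j)=O(J^{-1})$. Moreover, $F_J$ and its first two derivatives converge in probability to those of $F$, uniformly on compact sets.*

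*Proof.* The matrix $(\mathbf y_1,\ldots,\mathbf y_J)$ has independent $N(\mathbf 0,\mathbf R)$ rows. Each window thus equals $\mathbf Z\mathbf T$, where $\mathbf Z$ is standard normal and $\mathbf T$ is upper triangular with squared singular values in $[1/\tau,\tau]$. Multiplication by $\mathbf T$ preserves both spans in (S.1). This proves the first claim.

The correlation between square integrable functions of two jointly normal vectors is at most, in absolute value, their largest canonical correlation (Kolmogorov and Rozanov, 1960). For two windows, this is at most $\tau\sum|R_{u,v}|$, with $u$ ranging over the times of the first window and $v$ over those of the second. Each window contains at most $N$ times, and each time lies in at most $N$ windows. Summing over the second window therefore gives at most $N^2\tau^2$. This proves the variance bound.

Chebyshev's inequality on a finite net, together with the deterministic derivative bounds, proves the last claim. $\square$

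*Proof of Lemma 1.* (a) Put $\mathbf B=\mathbf H\otimes\mathbf I_n$, and let $\mathbf P$ be a uniformly random projection of rank $m$. The linear term in (S.2) has mean zero. The expression in braces equals $\|(\mathbf I-\mathbf P)\mathbf{BP}\|_F^2$. For a uniformly random orthonormal pair $\mathbf u,\mathbf v$, its mean is $m(N-m)\mathrm E(\mathbf u^{\rm T}\mathbf B\mathbf v)^2$, and
$$
\mathrm E(\mathbf u^{\rm T}\mathbf B\mathbf v)^2=\frac{\mathrm E\{\mathbf u^{\rm T}\mathbf B^2\mathbf u-(\mathbf u^{\rm T}\mathbf B\mathbf u)^2\}}{N-1}=\frac{\|\mathbf B\|_F^2}{(N-1)(N+2)}.
$$
Subtract the result for $m=d$ from that for $m=d+1$, and average over $d$.

(b) By orthogonal invariance, take $\boldsymbol\Theta=\mathrm{diag}(\theta_1,\ldots,\theta_K)$. Let $k=k(d)=\lfloor d/n\rfloor+1$, so that $n(k-1)\le d<nk$. Keeping only the first $nk$ coordinates bounds the residual sum of squares below by $\theta_k$ times a $\chi^2_{nk-d}$ variable.

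For an upper bound, use $n(k-1)$ regressors to fit the first $n(k-1)$ coordinates exactly. The residual sum of squares is then at most $\theta_k$ times a nonzero rational function of the normal entries. That function does not involve $\boldsymbol\Theta$, and its logarithm is integrable. Hence $\mu_d(\boldsymbol\Theta)-\log\theta_{k(d)}$ is bounded. Finally, $|\boldsymbol\Theta|=1$ gives
$$
\log\theta_{k(d)}=\sum_{r=1}^{K-1}\Big\{I(d<nr)-\frac rK\Big\}\log\frac{\theta_r}{\theta_{r+1}}.\tag{S.3}
$$
Averaging over $d$ completes the proof. $\square$

### S2. Proof of Theorem 1

Take $\boldsymbol\Theta$ diagonal, and write $\boldsymbol\Lambda=\boldsymbol\Theta\otimes\mathbf I_n=\mathrm{diag}(\omega_1,\ldots,\omega_N)$. Draw $d$ from $\pi$, and then draw $d+1$ independent $N(\mathbf 0,\boldsymbol\Lambda)$ vectors. Let $\mathbf P$ project onto the span of the first $d$, and let $\mathbf q$ be the normalized residual of the last. The projection onto all $d+1$ vectors is $\mathbf P+\mathbf q\mathbf q^{\rm T}$.

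For a partition $A,B$ of the coordinates, with coordinate projections $\boldsymbol\Pi_A$ and $\boldsymbol\Pi_B$, put
$$
a=\|\boldsymbol\Pi_A\mathbf q\|^2,\quad b=1-a,\quad\alpha=\mathrm{tr}(\mathbf P\boldsymbol\Pi_A),\quad\sigma=d-\alpha,\quad\kappa=\|\mathbf P\boldsymbol\Pi_A\mathbf q\|^2.
$$
Since $\mathbf{Pq}=\mathbf 0$, we have $\mathbf P\boldsymbol\Pi_A\mathbf q=-\mathbf P\boldsymbol\Pi_B\mathbf q$. Consequently,
$$
\kappa\le\alpha a,\qquad\kappa\le\sigma b.\tag{S.4}
$$

We need one variance bound. Its proof combines integration by parts in a Selberg density (Aomoto, 1987), positive dependence of ordered roots (Dykstra and Hewett, 1978), and a test function of the kind used to bound spectral gaps (Chen and Wang, 1997).

**Lemma S2.** *Fix $d\le n-1$. Suppose that $|A|=n$ and that $\boldsymbol\Lambda$ is proportional to $x\boldsymbol\Pi_A+\boldsymbol\Pi_B$, with $x\ge1$. Then $\mathrm{var}(\sigma)<1/4$.*

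*Proof.* The case $d=0$ is trivial. Otherwise put $n'=N-n$ and $\epsilon=x-1$. We have $\sigma=\sum_is_i$, where $s_1>\cdots>s_d$ are the eigenvalues of $(x\mathbf S_A+\mathbf S_B)^{-1}\mathbf S_B$. Here $\mathbf S_A$ and $\mathbf S_B$ are independent standard Wishart matrices with $n$ and $n'$ degrees of freedom.

For $x=1$, the roots have the matrix beta density (Muirhead, 1982, Section 3.3), which is the case $\epsilon=0$ of
$$
f(\mathbf s)\propto\prod_is_i^{(n'-d-1)/2}(1-s_i)^{(n-d-1)/2}(1+\epsilon s_i)^{-N/2}\prod_{i<k}(s_i-s_k)_+,\qquad\mathbf s\in(0,1)^d.
$$
The substitution $s\mapsto xs/(1+\epsilon s)$ gives the general case. The kernel $(s-s')_+$ is totally positive of order two, so $f(\mathbf s\vee\mathbf s')f(\mathbf s\wedge\mathbf s')\ge f(\mathbf s)f(\mathbf s')$. Under a density with this property, bounded increasing functions are nonnegatively correlated (Karlin and Rinott, 1980).

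Let $h(s)=2s(1-s)(1+\epsilon s)$ and $\zeta(\sigma)=N\sigma+\epsilon\sigma^2$. Direct differentiation gives
$$
\begin{aligned}
\frac1f\sum_i\partial_i\{h(s_i)f\}
&=\sum_i\Big[h'(s_i)+\{(n'-d-1)(1-s_i)-(n-d-1)s_i\}(1+\epsilon s_i)-N\epsilon s_i(1-s_i)\Big]\\
&\qquad+\sum_{i<k}\frac{h(s_i)-h(s_k)}{s_i-s_k}\\
&=n'd-V,
\end{aligned}
$$
where
$$
V=\zeta(\sigma)+\epsilon\Big\{(n-d-1)\sigma+\sum_is_i^2\Big\}.
$$
Integration by parts has no boundary terms, because $f$ is bounded and vanishes at ties, and $h(0)=h(1)=0$. Thus $\mathrm EV=n'd$, and for smooth $\phi$,
$$
\mathrm{cov}\{\phi(\sigma),V\}=\mathrm E\Big\{\phi'(\sigma)\sum_ih(s_i)\Big\}.
$$

Choose $\phi'=1/\zeta'$. The Cauchy–Schwarz inequality gives $(u-v)^2\le\{\phi(u)-\phi(v)\}\{\zeta(u)-\zeta(v)\}$. Apply this to two independent copies of $\sigma$. Since $V-\zeta(\sigma)$ is increasing in $\mathbf s$ and $h(s)\le(1+\epsilon s)/2$, we obtain
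$$
\mathrm{var}(\sigma)\le\mathrm{cov}\{\phi(\sigma),\zeta(\sigma)\}\le\mathrm{cov}\{\phi(\sigma),V\}\le\mathrm E\frac{d+\epsilon\sigma}{2(N+2\epsilon\sigma)}<\frac14.
$$
The last step uses $2d<N$. $\square$

We now prove the theorem in six steps.

*Step 1. A rotation identity.* For a standard normal $N\times m$ matrix $\mathbf Z$, the quantity $\mathrm E\log|\mathbf Z^{\rm T}\boldsymbol\Lambda\mathbf Z|$ is invariant under rotations of $\boldsymbol\Lambda$. Let $\mathbf E_{uv}$ denote a matrix unit. Rotation through an angle $t$ in the $(u,v)$ plane adds
$$
\boldsymbol\Delta=(\omega_u-\omega_v)\{t(\mathbf E_{uv}+\mathbf E_{vu})-t^2(\mathbf E_{uu}-\mathbf E_{vv})\}+O(t^3)
$$
to $\boldsymbol\Lambda$. Let $\mathbf P^*$ project onto the columns of $\boldsymbol\Lambda^{1/2}\mathbf Z$, and put $\widetilde{\boldsymbol\Delta}=\boldsymbol\Lambda^{-1/2}\boldsymbol\Delta\boldsymbol\Lambda^{-1/2}$. Uniformly in $\mathbf Z$, the log determinant changes by
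$$
\mathrm{tr}(\mathbf P^*\widetilde{\boldsymbol\Delta})-\tfrac12\mathrm{tr}\{(\mathbf P^*\widetilde{\boldsymbol\Delta})^2\}+O(t^3).
$$
The expected coefficient of $t^2$ must vanish. For $\omega_u\ne\omega_v$, this says that
$$
\omega_u\mathrm EP^*_{vv}-\omega_v\mathrm EP^*_{uu}=(\omega_u-\omega_v)\,\mathrm E(P^{*2}_{uv}+P^*_{uu}P^*_{vv}).
$$
Subtracting the identity for $\mathbf P$ from that for $\mathbf P+\mathbf q\mathbf q^{\rm T}$ gives
$$
\omega_u\mathrm Eq_v^2-\omega_v\mathrm Eq_u^2=(\omega_u-\omega_v)\,\mathrm ET_{uv},\tag{S.5}
$$
where $T_{uv}=2P_{uv}q_uq_v+2q_u^2q_v^2+P_{uu}q_v^2+P_{vv}q_u^2$. We also have
$$
\sum_{u\in A,\,v\in B}T_{uv}=2ab+\alpha b+\sigma a-2\kappa.\tag{S.6}
$$

*Step 2. Reduction to one parameter.* Assume (B1) or (B2), and suppose that $\boldsymbol\Theta\ne\mathbf I$ is stationary. By the population version of (2.2) and exchangeability within blocks, $\mathrm Eq_u^2=1/N$ for all $u$. Hence (S.5) gives $\mathrm ET_{uv}=1/N$ whenever $\omega_u\ne\omega_v$.

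Let $A$ consist of $r$ blocks, chosen so that no eigenvalue occurs in both $A$ and $B$. Then $\mathrm Ea=r/K$ and $\mathrm E(ab)\le r(K-r)/K^2$. Equation (S.6) yields
$$
\Big(n-\frac2K\Big)\frac{r(K-r)}K\le\mathrm E(\alpha b+\sigma a)\le\bar d.\tag{S.7}
$$
If $2\le r\le K-2$, then $r(K-r)\ge K$, and so $\bar d\ge n-2/K$.

If $K=3$ and the eigenvalues are distinct, sum the first inequality in (S.7) over the three choices of a single block. The terms $\alpha b$ sum to at most $d$, and so do the terms $\sigma a$. This again gives $\bar d\ge n-2/K$. For $K\ge3$, that bound contradicts both (B1) and (B2).

When $K\ge4$, a choice with $2\le r\le K-2$ exists unless the multiplicities are $1$ and $K-1$. Indeed, with three or more distinct eigenvalues, take a repeated eigenvalue if there is one, and two simple eigenvalues otherwise. With two distinct eigenvalues, take either one. It remains, for every $K$, to exclude
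$$
\boldsymbol\Theta_t=e^{-t/K}\mathrm{diag}(e^t,1,\ldots,1),\qquad t\ne0.
$$

Let $A$ be the first block, and put $x=e^t$ and $\psi(t)=dF(\boldsymbol\Theta_t)/dt$. Formula (S.2) gives
$$
\psi=\mathrm Ea-1/K,\qquad\psi'=\mathrm E(ab-2\kappa).
$$
By Lemma 1(a), $\psi(0)=0$ and $\psi'(0)>0$. For $t\ne0$, summing (S.5) over $u\in A$ and $v\in B$ gives
$$
N\psi=(x-1)G,\qquad G=\mathrm E(nb-2ab-\alpha b-\sigma a+2\kappa).\tag{S.8}
$$
If $\psi$ vanished somewhere on either open half-line, the zero there closest to the origin would satisfy
$$
G=0,\qquad\mathrm Eb=1-1/K,\qquad\psi'\le0.\tag{S.9}
$$

*Step 3. Condition (B2).* By (S.4), $\alpha b+\sigma a+2\kappa\le(\alpha+\sigma)(a+b)=d$. At a point satisfying (S.9),
$$
2\psi'=G+2\psi'=\mathrm E(nb-\alpha b-\sigma a-2\kappa)\ge n(1-1/K)-\bar d>0.
$$
This is a contradiction.

*Step 4. Condition (B1), $t>0$.* It suffices to show that $\psi(t)$ has the sign of $t$ for each fixed $d\le n-1$, because this property is preserved by averaging over $d$. At a positive point satisfying (S.9), we have $\mathrm Eb\ge1/2$. Hence
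$$
\begin{aligned}
\psi'=G+\psi'&=\mathrm E\{(n-d-1)b+\sigma(2b-1)+b^2\}\\
&\ge(\mathrm Eb)^2+2\,\mathrm{cov}(\sigma,b)+\mathrm{var}(b)\\
&\ge1/4-\mathrm{var}(\sigma).
\end{aligned}
$$
This is positive by Lemma S2, a contradiction. Therefore $\psi(t)>0$ for $t>0$.

*Step 5. Condition (B1), $t<0$.* For $K=2$, exchanging the blocks gives $\psi(-t)=-\psi(t)$. Let $K\ge3$, and condition on $\mathbf P$. Then $\mathbf q$ is the direction of a normal vector in $\ker\mathbf P$, whose covariance is the compression of $x\boldsymbol\Pi_A+\boldsymbol\Pi_B$ to that space. This covariance is at most the identity.

The vectors of $\ker\mathbf P$ supported on $B$ form a subspace of dimension at least $N-n-d\ge n+1$, on which the covariance acts as the identity. Its orthogonal complement in $\ker\mathbf P$ has dimension at most $n$. Thus $b\ge\xi_1/(\xi_1+\xi_2)$, for independent chi-squared variables with at least $n+1$ and at most $n$ degrees of freedom, respectively. It follows that $\mathrm E(b\mid\mathbf P)>1/2$. Using $n-d\ge1$,
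$$
G\ge\mathrm E\{\sigma(2b-1)\}+\mathrm E\{b(2b-1)\}\ge\mathrm Eb\,(2\mathrm Eb-1)>0.
$$
Now (S.8) gives $\psi(t)<0$.

We have shown that $\mathbf I$ is the only stationary point under (B1) or (B2). By Lemma 1(b), $F$ attains its minimum, so $\mathbf I$ is the unique minimizer.

*Step 6. Condition (B3).* Here $N=K$, and telescoping gives $\sum_{d=0}^{K-1}\mu_d=\log|\boldsymbol\Theta|=0$. We claim that $\mu_d\ge\mu_{d+1}$.

Let $\mathcal V'\subset\mathcal V$ be the spans of the first $d$ and the first $d+2$ standard normal vectors. On the plane $\mathcal V\cap\mathcal V'^\perp$, define the quadratic form $\Gamma(\mathbf u)=\min_{\mathbf v\in\mathcal V'}\|\mathbf u-\mathbf v\|^2_{\boldsymbol\Theta}$. Conditionally on the two spans, the $(d+1)$th Gram–Schmidt vector $\mathbf u$ is uniform on the unit circle of this plane. Moreover,
$$
\mu_d=\mathrm E\log\Gamma(\mathbf u),\qquad\mu_d+\mu_{d+1}=\mathrm E\log\det\Gamma.
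$$
Hadamard's inequality $\Gamma(\mathbf u)\Gamma(\mathbf u^\perp)\ge\det\Gamma$ proves the claim.

For $\boldsymbol\Theta\ne\mathbf I$ and $\mathbf u$ uniform on the unit sphere, strict concavity gives $\mu_0=\mathrm E\log\sum_k\theta_ku_k^2>\mathrm E\sum_ku_k^2\log\theta_k=0$. The $\mu_d$ are therefore not all equal. Summation by parts now yields
$$
F=\sum_{r=1}^{K-1}g_r(\mu_{r-1}-\mu_r)>0.\qquad\square
$$

### S3. Proofs of Theorems 2 and 4

The following lemma controls the sample criterion outside compact sets.

**Lemma S3.** *Assume (C1), (C2) and $g\equiv\min_rg_r>0$. There is $\delta\in(0,1)$ such that, with probability tending to one,*
$$
F_J(\boldsymbol\Theta)\ge\log\delta+(g/2)\log(\theta_1/\theta_K)\quad\text{for all }\boldsymbol\Theta\in\mathcal S,
$$
*and every stationary point of $F_J$ satisfies $\theta_r/\theta_{r+1}\le2/(\delta g)$ for all $r$.*

*Proof.* For an orthogonal projection $\boldsymbol\Pi$ of rank $r$ in $\mathcal R^K$, and a row with $d_j<nr$, put
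$$
\gamma_j(\boldsymbol\Pi)=\lambda_{\min}\{\mathbf U_j^{\rm T}(\boldsymbol\Pi\otimes\mathbf I_n)\mathbf U_j\}.
$$
The span of the window is uniformly distributed and has dimension at most $nr$. Hence $\gamma_j(\boldsymbol\Pi)>0$ almost surely, and its law depends only on $(d_j,r)$. It is also $1$-Lipschitz in $\boldsymbol\Pi$ for the operator norm.

Put $\eta=g/(4K)$, and choose $\delta$ so that $\mathrm{pr}\{\gamma_j(\boldsymbol\Pi)<2\delta\}\le\eta/2$ in all these cases. Apply Lemma S1 on a finite $\delta$-net of projections. With probability tending to one, for every $r$ and $\boldsymbol\Pi$, at most $\eta J$ of the rows with $d_j<nr$ have $\gamma_j(\boldsymbol\Pi)<\delta$. For large $J$, the proportion of rows with $d_j<nr$ is also at least $r/K+3g/4$.

Let $\boldsymbol\Pi_r$ project onto the top $r$ eigenvectors of $\boldsymbol\Theta$, so that $\boldsymbol\Theta\ge\theta_r\boldsymbol\Pi_r$. Then $D_j(\boldsymbol\Theta)/D_j(\mathbf I)\ge\delta\theta_{k(d_j)}$ for all but at most $K\eta J$ rows. For the remaining rows, this ratio is at least $\theta_K$. Averaging and using (S.3) proves the first claim.

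If $d_j<nr$ and $\gamma_j(\boldsymbol\Pi_r)\ge\delta$, then $D_j(\boldsymbol\Theta)\ge\delta\theta_r\|\mathbf e_j\|^2$. Consequently $1-\|\mathbf q_j\|^2_{\boldsymbol\Pi_r}\le\theta_{r+1}/(\delta\theta_r)$. At a stationary point, (2.2) then gives
$$
\frac rK=\frac1J\sum_j\|\mathbf q_j\|^2_{\boldsymbol\Pi_r}\ge\frac rK+\frac g2-\frac{\theta_{r+1}}{\delta\theta_r}.
$$
This proves the second claim. $\square$

*Proof of Theorem 4.* By Lemma 1(a), the Hessian of $F(e^{\mathbf H})$ at zero is $\chi$ times the identity. By Lemma S1, with probability tending to one, $\mathrm{sign}(\chi)F_J(e^{\mathbf H})$ is strongly convex on a fixed ball about zero, with a fixed modulus. Its gradient at zero has mean exactly zero, since each $\mu_d$ is stationary at $\mathbf I$. By Lemma S1, this gradient is $O_p(J^{-1/2})$. Existence, uniqueness in the ball, the rate and the type of the stationary point follow.

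By (2.2) and Lemma S1, $\mathbf M_J$ and its first derivative converge in probability, uniformly on compact sets. The limit $\mathbf M$ has trace one, and Lemma 1(a) gives $\mathbf M(e^{\mathbf H})=\mathbf I/K+\chi\mathbf H+O(\|\mathbf H\|_F^2)$. The limiting update (2.3) is therefore
$$
\mathbf H\mapsto(1-K\chi)\mathbf H+O(\|\mathbf H\|_F^2).
$$
This gives the stated limit of the Jacobian. $\square$

*Proof of Theorem 2.* The following statements hold with probability tending to one. By Lemma S3, $F_J$ has compact sublevel sets, and all its stationary points lie in a fixed compact set. On the part of that set outside the neighborhood in Theorem 4, the gradient of $F$ is bounded away from zero, by Theorem 1. Lemma S1 excludes stationary points of $F_J$ there. Theorem 4 then gives uniqueness and the rate. The global minimum is attained, so it is attained at this stationary point.

The $\boldsymbol\Omega$-step of ACS has a unique minimizer. Thus the continuous map (2.3) strictly decreases $F_J$, except at its fixed points, which are the stationary points. The iterates remain in a compact sublevel set, and their criterion values converge. By continuity, one more cycle cannot decrease the criterion at a limit point. Every limit point is therefore the unique stationary point. Convergence of the Cholesky iterates follows because the $\mathbf L$-step is continuous. $\square$

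### S4. Proofs of Theorem 3 and Corollary 1

We first show that the penalties are negligible. Fix $\boldsymbol\Omega_*\in\mathcal G$ with determinant one and whitened shape $\boldsymbol\Theta_*$. Let $\mathbf L^*$ minimize $l(\boldsymbol\Omega_*,\cdot)$.

Each row satisfies $\|\sum_lL^*_{j,l}\mathbf y_l\|^2_{\boldsymbol\Theta_*}=N$. Its norm is therefore at most a constant divided by the smallest singular value of its window. The representation $\mathbf{ZT}$ in Lemma S1 gives
$$
\sup_{J,j}\mathrm{pr}(\|\mathbf L^*_{j,\cdot}\|>m)\to0\qquad(m\to\infty).
$$

Choose $m_J\to\infty$ with $\lambda_1\lambda_2^2m_J^2\to0$. Form $\widetilde{\mathbf L}$ by replacing each row of norm greater than $m_J$ with the corresponding row of the identity. Replacing row $j$ increases the loss by
$$
n^{-1}\|\mathbf y_j\|^2_{\boldsymbol\Theta_*}-K\log\{D_j(\boldsymbol\Theta_*)/N\}-K.
$$
This variable has a uniformly bounded second moment, since $D_j(\boldsymbol\Theta_*)$ lies within constant factors of a $\chi^2_{N-d_j}$ variable. By the Cauchy–Schwarz inequality, the total increase has expectation $o(J)$.

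At $(c\boldsymbol\Omega_*,c^{-1/2}\widetilde{\mathbf L})$, the penalties are at most $CJ(c\lambda_1+c^{-1/2}\lambda_2m_J)$. The infimum over $c>0$ is $O\{J(\lambda_1\lambda_2^2m_J^2)^{1/3}\}=o(J)$. Since $Q\ge l$, equation (2.1) and Lemma S1 show that the whitened shape of any near-minimizer satisfies
$$
F_J(\widehat{\boldsymbol\Theta})\le F(\boldsymbol\Theta_*)+o_p(1).\tag{S.10}
$$

For (a), take $\boldsymbol\Omega_*=\mathbf W^{-1}$. Lemma S3 and (S.10) confine $\widehat{\boldsymbol\Theta}$ to a fixed compact set with probability tending to one. Uniform convergence and Theorem 1 give consistency.

For (b), take $\boldsymbol\Omega_*\propto\mathrm{diag}(e^t\mathbf I_r,\mathbf I_{K-r})$, which belongs to every $\mathcal G$. The ordered eigenvalues of $\boldsymbol\Theta_*$ are within fixed factors of those of $\boldsymbol\Omega_*$. Lemma 1(b) gives $F(\boldsymbol\Theta_*)=g_rt+O(1)\to-\infty$ as $t\to\infty$. Given a compact set $\mathcal K\subset\mathcal S$, choose $t$ so that $F(\boldsymbol\Theta_*)<\min_{\mathcal K}F-1$. Then (S.10) and Lemma S1 imply $\mathrm{pr}(\widehat{\boldsymbol\Theta}\in\mathcal K)\to0$.

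For (c), we have $\chi<0$, so Lemma 1(a) supplies $\boldsymbol\Theta_*$ with $F(\boldsymbol\Theta_*)<0$. Apply the same argument to a compact neighborhood of $\mathbf I$ on which $F>F(\boldsymbol\Theta_*)/2$.

Finally, a common bandwidth $d<n$ satisfies (B1), while $d\ge n$ gives $g_1=-1/K$. This proves part (i) of Corollary 1. The sufficiency in part (ii) follows from (B2) or (B3). For sharpness, take $\pi_n=\bar d/n$ and $\pi_0=1-\bar d/n$. Then $g_1=1-1/K-\bar d/n<0$, and Theorem 3(b) applies. $\square$

## References

Aomoto, K. (1987). Jacobi polynomials associated with Selberg integrals. *SIAM Journal on Mathematical Analysis 18*, 545–549.

Chen, M.-F. and F.-Y. Wang (1997). Estimation of spectral gap for elliptic operators. *Transactions of the American Mathematical Society 349*, 1239–1267.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation 43*, 491–499.

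Derksen, H. and V. Makam (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM Journal on Applied Algebra and Geometry 5*, 338–365.

Drton, M., S. Kuriki, and P. Hoff (2021). Existence and uniqueness of the Kronecker covariance MLE. *The Annals of Statistics 49*, 2721–2754.

Dümbgen, L., M. Pauly, and T. Schweizer (2015). M-functionals of multivariate scatter. *Statistics Surveys 9*, 32–105.

Dykstra, R. L. and J. E. Hewett (1978). Positive dependence of the roots of a Wishart matrix. *The Annals of Statistics 6*, 235–238.

Forrester, P. J. (2013). Lyapunov exponents for products of complex Gaussian random matrices. *Journal of Statistical Physics 151*, 796–808.

Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *The Annals of Statistics 54*, 93–119.

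He, H. and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Kargin, V. (2014). On the largest Lyapunov exponent for products of Gaussian matrices. *Journal of Statistical Physics 157*, 70–83.

Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis 10*, 467–498.

Kolmogorov, A. N. and Y. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications 5*, 204–208.

Leng, C. and C. Y. Tang (2012). Sparse matrix graphical models. *Journal of the American Statistical Association 107*, 1187–1200.

Liang, C., W. Ma, and Y. Ma (in press). Adaptive block banding precision matrix estimation for multivariate longitudinal data. *Statistica Sinica*. doi:10.5705/ss.202023.0131.

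Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Communications in Mathematical Physics 103*, 121–126.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Roś, B., F. Bijma, J. C. de Munck, and M. C. M. de Gunst (2016). Existence and uniqueness of the maximum likelihood estimator for models with a Kronecker product covariance structure. *Journal of Multivariate Analysis 143*, 345–361.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics 15*, 234–251.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing 60*, 6182–6189.

Yu, G. and J. Bien (2017). Learning local dependence in ordered data. *Journal of Machine Learning Research 18*(42), 1–60.

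Zhan, W. and M. Katzfuss (2026). Tensor covariance estimation via Kronecker-structured sparse inverse Cholesky. arXiv:2608.14887.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *The Annals of Statistics 42*, 532–562.
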